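# Limits of cuts at feasible schedules for large-scale two-stage unit-commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition algorithm of van Ackooij and Malick for two-stage unit-commitment generates cuts only at feasible schedules, and its accuracy guarantee contains a gap that is left to heuristics. We study how small this gap can be. We assume that each unit passes to the second stage one of finitely many states in convex position (for instance, binary commitments), and that imbalance can be bought at a finite price. We give a fleet of $m$ identical units, with three periods and two scenarios, for which one linear cut yields a bound within $1/2$ of the optimal value. Exact cuts at feasible schedules, in any number, certify only about half of this value. If the master problem is solved exactly instead of being dualized, exceeding one half by a fixed margin takes exponentially many such cuts. The same happens for every affinely dependent set of states. For affinely independent sets, in contrast, there exist exact cuts at feasible schedules that certify a gap independent of $m$. This rests on a Shapley–Folkman theorem that controls all the optimal prices of the rounded solution.

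**Keywords** two-stage integer programming, stochastic unit-commitment, Lagrangian cuts, duality gap, Shapley–Folkman theorem, lower bounds

**Mathematics Subject Classification (2020)** 90C15 · 90C11 · 49M27

## 1 Introduction

Price decomposition suits large power systems because, for a fixed horizon, its duality gap does not grow with the number of units [1, 4]. The relative gap of a deterministic unit-commitment problem therefore vanishes as the fleet grows.

Van Ackooij and Malick [19] carry this approach over to two-stage problems. Their algorithm dualizes a master problem, recovers a feasible schedule by a heuristic, and cuts the recourse function at that schedule. On termination, the schedule solves a convexified problem up to $\delta_{\rm tol}+\Delta_G$, where $\Delta_G$ is the gap observed in the master problem [19, Theorem 1]. They report small values of $\Delta_G$, but give no bound on it. One may hope that, with good heuristics and well-chosen cuts, $\Delta_G$ is comparable to the Lagrangian duality gap.

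We show that this depends on the geometry of the variables linking the two stages. Our setting has finitely many linked states per unit, in convex position, and a finite price of imbalance.

- If the set of linked states is affinely dependent, there are fleets whose duality gap is at most $1/2$, but whose certified gap stays at about half of the optimal value, which is proportional to the number $m$ of units. This holds for all heuristics, all optimal multipliers, aggregated cuts or multi-cuts, and any number of iterations. With an exact master problem, the algorithm needs $e^{\Omega(m)}$ iterations. Two on/off decisions per unit suffice to produce this.
- If the sets are affinely independent, there exist exact cuts at feasible schedules that certify a gap of order $ST$ times the imbalance cost of one unit, for $S$ scenarios and $T$ periods, whatever $m$ is. This is an existence result; we do not claim that the heuristics of [19] find these cuts.

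The paper is organized as follows. Section 2 fixes the setting and reviews earlier work. Section 3 constructs the fleets and proves the lower bounds. Section 4 proves the rounding theorem and deduces the positive result.

## 2 Cuts at feasible schedules: notation, assumptions, and state of the art

### 2.1 The two-stage problem, assumptions

Unit $i\in\{0,\dots,m\}$ has a compact feasible set $X_i$, a convex cost $f_i\ge0$, an output $A_ix_i\in\mathbb R^T$ and linked variables $P_ix_i$. We write $X^1=\prod_iX_i$, $f=\sum_if_i$, $Ax=\sum_iA_ix_i$ and $Px=(P_ix_i)_i\in\mathbb R^N$. For a load $D$, let $X^2(D)=\{x: s^d\le D-Ax\le s^u\}$. Given a nominal load $D_0$ and scenario loads $D_1,\dots,D_S$ with probabilities $p_j>0$, the problem of [19] is

$$
{\rm opt}=\min_{x\in X^1\cap X^2(D_0)} f(x)+v(x),\qquad v(x)=\sum_{j=1}^Sp_j\,c(x,D_j),
$$

where $c(x,D)=\min\{f(y):y\in X^1\cap X^2(D),\ Py=Px\}$. A *feasible schedule* is a point of $X^1\cap X^2(D_0)$. We make three assumptions.

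- Discrete linking: for $i\ge1$, the set of *states* $Z_i=P_iX_i$ is finite, and each of its points is a vertex of its convex hull. Binary linked variables satisfy this.
- Size of units: $\|A_ix_i\|_1\le Q$ on $X_i$ for $i\ge1$.
- Balancing unit: unit $0$ has no linked variable, $X_0=[-M,M]^T$, $A_0=I$ and $f_0=R\|\cdot\|_1$. It is never saturated: $M>\|D_j-\sum_{i\ge1}A_ix_i-s\|_\infty$ for all $j\ge0$, $x_i\in X_i$ and $s\in[s^d,s^u]$.

In particular, every choice of $x_1,\dots,x_m$ extends to a feasible schedule, and recourse is complete.

### 2.2 Cuts, models, and the certified gap

For a price $\lambda\in\mathbb R^T$ and a state $a\in Z_i$, put

$$
c_i(a,\lambda)=\min\{f_i(y)-\lambda^\top A_iy:\ y\in X_i,\ P_iy=a\},
$$

$$
b(\lambda)=\min\{R\|y_0\|_1-\lambda^\top(y_0+s):\ y_0\in X_0,\ s\in[s^d,s^u]\}.
$$

Dualizing the load constraints with $\lambda$, and $Py=Px$ with $\mu=(\mu_i)$, gives a *cut* for scenario $j$:

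$$
\ell(x)=\lambda^\top D_j+b(\lambda)+\sum_{i\ge1}\ell_i(P_ix_i),\qquad \ell_i(\zeta)=\mu_i^\top\zeta+\min_{a\in Z_i}\big(c_i(a,\lambda)-\mu_i^\top a\big). \tag{1}
$$

These are the cuts of [19, section 3.1], with the two multipliers of the load band merged; merging can only raise a cut. Their supremum is the convexified recourse cost $\bar c(x,D_j)\le c(x,D_j)$, and $\bar v=\sum_jp_j\bar c(\cdot,D_j)$.

For probability vectors $w_i$ on $Z_i$, we write $\langle w_i,\cdot\rangle$ for expectations and set

$$
h_j(w,\lambda)=\lambda^\top D_j+b(\lambda)+\sum_{i\ge1}\langle w_i,c_i(\cdot,\lambda)\rangle .
$$

A schedule $z\in X^1$ is identified here with the point masses at its states. Each $\ell_i$ is an affine minorant of $c_i(\cdot,\lambda)$. Hence

$$
\ell(x)\le h_j(w,\lambda)\quad\text{whenever each }w_i\text{ has mean }P_ix_i. \tag{2}
$$

Each state is a vertex, so $\mu_i$ can be chosen to make $\ell_i$ tight at any given state. Therefore

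$$
\bar c(z,D_j)=\max_\lambda h_j(z,\lambda)\qquad(z\in X^1). \tag{3}
$$

All maximizers of $h_j(w,\cdot)$ lie in $[-R,R]^T$. Indeed, if $|\lambda_t|>R$, the choice of $M$ implies that moving $\lambda_t$ towards zero strictly increases $h_j$.

A cut is *$\varepsilon$-tight* if $\ell(z)\ge\bar c(z,D_j)-\varepsilon$ for some feasible schedule $z$, and *exact* if this holds with $\varepsilon=0$. A *multi-cut model* $\check v$ takes the maximum of finitely many cuts for each scenario, and averages these maxima [5]. An *aggregated model* first averages the $S$ cuts generated at one schedule, and then takes the maximum. It lies below the corresponding multi-cut model. We also allow the zero function as a cut, since costs are nonnegative.

Let $f^{**}$ be the convex envelope of $f$ on $X^1$. By standard duality [10], the best bound given by the dualized master problem of [19] is

$$
\Theta(\check v)=\min\{f^{**}(x)+\check v(x):\ x\in{\rm conv}(X^1)\cap X^2(D_0)\}.
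$$

We call $\Theta(\bar v)\le{\rm opt}$ the *Lagrangian bound*. No model does better. The *certified gap* of a feasible schedule $z$ is

$$
G(z,\check v)=f(z)+\bar v(z)-\Theta(\check v).
$$

Suppose that the second-stage duals are solved exactly and that the threshold $\theta_{\rm feas}$ of [19] exceeds all scenario costs. Then every cut of the algorithm is exact, and its two error terms satisfy $\Delta_A^k+\Delta_G^k\ge G(x^k,\check v_k)$, with equality when the master dual is solved to optimality.

### 2.3 What existing results leave open

The gap between opt and Lagrangian bounds is well studied, through the Shapley–Folkman theorem [1, 4, 17] and through comparisons of decomposition schemes [7]. Lagrangian cuts are tight at binary points [20], and the family of all of them yields the Lagrangian bound [6]. To approach that bound, practical methods also cut at fractional points [6, 13, 15], or select among optimal multipliers [12]. To our knowledge, the loss caused by cutting only at feasible schedules has not been determined.

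The closest exponential lower bound is the example of Hijazi, Bonami and Ouorou [9], on which outer approximation needs $2^n$ cuts. There, the continuous relaxation is weak and no small family of linear cuts works. In our example one linear cut suffices, and the difficulty lies entirely in where cuts are generated.

The example exploits a known feature of electricity markets: prices computed with commitments fixed [14] can stay far from convex hull prices in a large market (see [18]). This feature alone does not cause a large gap, as section 4 shows.

## 3 Lower bounds on the certified gap

### 3.1 Two fleets

Let $m$ be a multiple of 4, $T=\tau+1$ and $R=2$. Units $1,\dots,m$ are identical. The state $a\in Z\subset\mathbb R^\tau$ of a unit is its output in the first $\tau$ periods. It costs $F(a)$ and permits any output $q\in[0,\kappa(a)]$ in the last period, where $\kappa(a)\in\{0,1\}$. The load band has width zero in the last period.

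Scenario $j$ adds an error $e_j$ to the last nominal load. We assume $\sum_jp_je_j=0$ and $|e_j|\le m/2$, and we set

$$
\sigma=\sum_jp_j|e_j|,\qquad \rho=\min_j{\rm dist}(e_j,\mathbb Z).
$$

We require $\rho>0$. The simplest choice is $e_j=\pm1/2$ with equal probabilities, which gives $\sigma=\rho=1/2$.

*Fleet A: start-up costs and an energy limit.* Here $\tau=2$ and $Z=\{0,1\}^2$. A start in period 2 costs one, so $F(a)=(a_2-a_1)^+$. Total energy is limited by $a_1+a_2+q\le2$, so $\kappa(a)=1-a_1a_2$. The nominal load is $(m/2,m/2,3m/4)$ and $s^d=s^u=0$. Let $w^+$ be uniform on $\{01,10\}$ and $w^-$ uniform on $\{00,11\}$. Put $\gamma=1/2$ and $\lambda^\circ=(0,1,1)$.

*Fleet B: any affinely dependent set.* Let $Z$ be finite, in convex position and affinely dependent. An affine dependence gives probability vectors $w^+,w^-$ with disjoint supports and the same mean. Let $F=\kappa$ be the indicator of the support of $w^+$; an auxiliary variable carries this cost, so that $f_i$ is convex. The band is wide enough to be inactive in the first $\tau$ periods, and the last nominal load is $m/2$. Put $\gamma=1$ and $\lambda^\circ=(0,\dots,0,1)$.

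In both fleets, set $V=m\gamma/2$ and $w=(w^++w^-)/2$. Let $\omega$ be the smallest positive weight of $w^+$ or $w^-$, so that $\omega=1/2$ for fleet A. The vectors $w^\pm$ have the same mean, and

$$
c_i(a,\lambda)=F(a)-\sum_{t\le\tau}\lambda_ta_t-\kappa(a)\lambda_T^+,\qquad \langle w^+-w^-,c_i(\cdot,\lambda)\rangle=\gamma(1-\lambda_T^+). \tag{4}
$$

Once the states are fixed, the second stage is a linear program with dual function $h_j$. By (3), $\bar v=v$ at feasible schedules, so convexifying the second stage loses nothing there.

*Reference schedules.* Draw the $m$ states independently from $w$, and condition on the following event.

- For fleet A, each state occurs exactly $m/4$ times.
- For fleet B, exactly $m/2$ states lie in the support of $w^+$.

This event is the most likely of at most $(m+1)^3$ count patterns, so its probability is at least $(m+1)^{-3}$. By symmetry, each state still has law $w$ after conditioning. Set $q=\kappa(a)$ for each unit, and $x_0=0$. The resulting *reference schedule* $z$ is feasible, and

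$$
f(z)=V,\qquad c(z,D_j)\le V+2e_j^+. \tag{5}
$$

Indeed, a lower load is met by reducing $q$, and a higher one by the balancing unit.

### 3.2 What cuts at feasible schedules can certify

**Theorem 1 (Half of the value is lost)** *Consider fleet A or B. Let $0\le\varepsilon\le\rho$, and let $\check v$ be any aggregated or multi-cut model made of $\varepsilon$-tight cuts.*

*(i) We have $2V\le\Theta(\bar v)\le{\rm opt}\le2V+\sigma$. A single aggregated cut of the form (1) gives a bound of at least $2V$.*

*(ii) Whatever the number of cuts,*
$$
\Theta(\check v)\le(1+\varepsilon/\rho)V+\sigma .
$$

*(iii) Let $\eta>0$. If $\check v$ uses fewer than $(m+1)^{-3}\exp(\eta^2\omega^2m/2)$ scenario cuts, then*
$$
\min_{x\in X^1\cap X^2(D_0)}f(x)+\check v(x)\le(1+\varepsilon/\rho+\eta)V+\sigma .
$$

*Proof* (i) Since $\sum_jp_j2e_j^+=\sigma$, (5) gives ${\rm opt}\le2V+\sigma$. At the price $\lambda^\circ$ we have $b=0$, and $c_i(\cdot,\lambda^\circ)$ is constant, equal to $-1$ for fleet A and to $0$ for fleet B. With $\mu=0$, the cut for scenario $j$ is thus the constant $V+e_j$, and the aggregated cut is the constant $V$. Weak duality at the same price gives $f^{**}\ge V$ on ${\rm conv}(X^1)\cap X^2(D_0)$. This proves (i).

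Now put $\beta=1-\varepsilon/\rho$. Consider a cut $\ell$ for scenario $j$, with price $\lambda$, that is $\varepsilon$-tight at a feasible schedule $z'$. We first show that

$$
|1-\lambda_T^+|\ge\beta. \tag{6}
$$

This is clear if $\lambda_T\notin[0,2]$. Otherwise, note that $\lambda$ maximizes $h_j(z',\cdot)$ up to $\varepsilon$, by (2) and (3). By (4), this function is a sum of one function per period. On $[0,2]$, the function of the last period is linear with slope $(D_j)_T-\sum_i\kappa(P_iz_i')$. The total capacity and the last nominal load are integers, so this slope has absolute value at least $\rho$. Hence $\lambda_T$ is within $\varepsilon/\rho$ of $0$ or of $2$, which gives (6).

Introduce the slacks $g_i=c_i(\cdot,\lambda)-\ell_i\ge0$ on $Z$. Since $\ell_i$ is affine and $w^\pm$ have the same mean, (4) gives $\langle w^+-w^-,g_i\rangle=\gamma(1-\lambda_T^+)$. As $g_i\ge0$, it follows from (6) that

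$$
\max\{\langle w^+,g_i\rangle,\langle w^-,g_i\rangle\}\ge\beta\gamma,\qquad\text{so}\quad\langle w,g_i\rangle\ge\beta\gamma/2. \tag{7}
$$

For every reference schedule $z$, (3) and (5) give

$$
\ell(z)=h_j(z,\lambda)-\sum_ig_i(P_iz_i)\le V+2e_j^+-\sum_ig_i(P_iz_i). \tag{8}
$$

(ii) Let $\bar x$ be the mean of the random reference schedule. It lies in ${\rm conv}(X^1)\cap X^2(D_0)$, and $f^{**}(\bar x)\le V$. Taking expectations in (8) and using (7), we get

$$
\ell(\bar x)\le(1-\beta)V+2e_j^+ .
$$

The zero cut also satisfies this inequality. Therefore $\check v(\bar x)\le(1-\beta)V+\sigma$, and (ii) follows.

(iii) Truncate the slacks to $\tilde g_i=\min\{g_i,\gamma/\omega\}$. Then (7) remains true, because a truncated atom of $w^\pm$ alone contributes at least $\gamma$ to its mean. For independent states with law $w$, Hoeffding's inequality gives

$$
\mathbb P\Big[\sum_i\tilde g_i<(\beta-\eta)V\Big]\le\exp\Big(-\frac{2\eta^2V^2\omega^2}{m\gamma^2}\Big)=\exp(-\eta^2\omega^2m/2).
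$$

The union of these events over all cuts has probability less than $(m+1)^{-3}$. Some reference schedule $z$ therefore avoids all of them. By (8), $\check v(z)\le(1-\beta+\eta)V+\sigma$. Adding $f(z)=V$ gives (iii). $\square$

### 3.3 Consequences for the algorithm

**Corollary 1 (The gap cannot be repaired by heuristics)** *Run the algorithm of [19] on fleet A or B, with exact second-stage solves, an inactive threshold $\theta_{\rm feas}$, and aggregated cuts or multi-cuts. For any heuristic and any choice of optimal multipliers,*

$$
\Delta_A^k+\Delta_G^k\ge V-\sigma\quad\text{at every iteration }k.
$$

*Suppose moreover that $x^k$ minimizes the nonconvex master problem exactly, and that $\delta_{\rm tol}\le(1-\eta)V-\sigma$ for some $\eta>0$. Then the stopping test fails as long as $(k-1)S<(m+1)^{-3}\exp(\eta^2\omega^2m/2)$.*

*Proof* We have $f(x^k)+\bar v(x^k)\ge2V$ by Theorem 1(i), so the first claim follows from (ii). For the second, write $\Delta_A^k=[f(x^k)+\bar v(x^k)]-[f(x^k)+\check v_k(x^k)]$ and apply (iii) to the second bracket. $\square$

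*Illustration.* Take fleet A with $m=400$ and $e_j=\pm1/2$. The optimal value lies in $[200,200.5]$, and the Lagrangian bound is at least $200$. The lower bound of the algorithm never exceeds $100.5$.

*The balancing unit.* For fleet A, the proof is unchanged if the balancing unit operates only in period 3. Then $P$ fixes all outputs of the first two periods, exactly as in [19].

*Accuracy of the cuts.* The loss requires accurate second-stage solves, and the threshold $\varepsilon=\rho$ is sharp for $e_j=\pm1/2$. By (5), the constant cuts $V+e_j$ are $1/2$-tight at every reference schedule, and they give the bound $2V$.

## 4 Putting the lower bounds into perspective

The proof of Theorem 1 used affine dependence in (7). We now show that without it the loss is bounded independently of $m$.

Given a fractional point, we need a feasible schedule whose optimal prices are nearly optimal at that point. The Shapley–Folkman theorem gives the opposite implication: the optimal price of the fractional point is nearly optimal for a suitable rounding.

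The difference matters. Suppose that each unit mixes, with equal weights, the price functions $0$ and $-|\lambda|$ on $[-1,1]$. Rounding all units to the first function preserves the value and a supergradient at $\lambda=0$. Yet it makes $\lambda=1$ optimal, and this price loses $m/2$ at the fractional point.

### 4.1 Rounding under a potential

Let $Y_1,\dots,Y_m$ be finite sets, and let $W$ be the set of tuples $w=(w_i)$ of probability vectors on them. Call $w_i$ *fractional* if it is not a point mass.

The next lemma is a deterministic form of Bansal's combination of iterated and randomized rounding [2]. The eigenvalue count in its proof comes from discrepancy theory [3, 11].

**Lemma 1 (Rounding under a potential)** *Let $w\in W$ and $u_i:Y_i\to\mathbb R^n$. Consider finitely many tests $t$, each given by functions $g_{t,i}:Y_i\to[-\frac12,\frac12]$ and a weight $\alpha_t>0$, with $\sum_t\alpha_t\le1$. There is $y\in W$, with fewer than $2n$ fractional components, such that $\sum_i\langle y_i,u_i\rangle=\sum_i\langle w_i,u_i\rangle$ and, for every $t$,*

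$$
\sum_i\langle y_i-w_i,g_{t,i}\rangle\le\sum_i\langle y_i,g_{t,i}\rangle^2+2\log(2/\alpha_t). \tag{9}
$$

*Proof* Define

$$
\Psi=\sum_t\Psi_t,\qquad\Psi_t(y)=\alpha_t\prod_i\left(\frac{1+\langle y_i,g_{t,i}\rangle}{1+\langle w_i,g_{t,i}\rangle}\right)^{1/2}.
$$

Let $y$ minimize $\Psi(y)-\frac1m\sum_i\|y_i\|_2^2$ over the points of $W$ satisfying the $n$ linear equations. Comparison with $w$ gives $\Psi(y)\le2$. Take logarithms in $\Psi_t(y)\le2$ and use $r-r^2\le\log(1+r)\le r$ for $|r|\le1/2$. This gives (9).

Suppose that $y$ has at least $2n$ fractional components, and select $2n$ of them. In each, choose two points $a_i\ne a_i'$ of positive mass. For $\xi\in\mathbb R^{2n}$, consider the direction that transfers mass $\xi_i$ from $a_i'$ to $a_i$. The second derivative of $\Psi$ at $y$ in this direction is

$$
\tfrac14\,\xi^\top K\xi-\tfrac12\sum_iK_{ii}\xi_i^2,\qquad K=\sum_t\Psi_t(y)\,k_tk_t^\top,\quad (k_t)_i=\frac{g_{t,i}(a_i)-g_{t,i}(a_i')}{1+\langle y_i,g_{t,i}\rangle}.
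$$

Delete the zero rows and columns of $K$, and rescale the rest to have unit diagonal. The resulting positive semidefinite matrix has trace at most $2n$, so fewer than $n$ of its eigenvalues exceed $2$. Restoring the deleted coordinates, we obtain a subspace of dimension at least $n+1$ on which $\xi^\top K\xi\le2\sum_iK_{ii}\xi_i^2$.

This subspace contains some $\xi\ne0$ that preserves the $n$ equations. Small steps along $\pm\xi$ are feasible, and the minimized function has a strictly negative second derivative along $\xi$. This contradicts minimality. $\square$

### 4.2 A Shapley–Folkman theorem for optimal prices

Let $\Lambda\subset\mathbb R^d$ be compact and convex, with diameter at most $1$ in some norm. Let $\psi_0$ be continuous and concave on $\Lambda$. For $a\in Y_i$, let $\psi_i(a,\cdot)$ be concave and $B$-Lipschitz on $\mathbb R^d$ for this norm, with $B>0$. Set

$$
H(w,\lambda)=\psi_0(\lambda)+\sum_i\langle w_i,\psi_i(\cdot,\lambda)\rangle .
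$$

**Proposition 1 (Price-stable rounding)** *Let $C=9000$. For every $w\in W$ there is $z\in\prod_iY_i$ such that every maximizer $\lambda$ of $H(z,\cdot)$ on $\Lambda$ satisfies*

$$
H(w,\lambda)\ge\max_\Lambda H(w,\cdot)-CdB .
$$

*Given also $r_i:Y_i\to\mathbb R^d$ with $\|r_i\|_1\le Q$, we can require $\|\sum_ir_i(z_i)-\sum_i\langle w_i,r_i\rangle\|_1\le8dQ$.*

*Proof* Scale so that $B=1$, and let $\lambda^*$ maximize $H(w,\cdot)$. By the sum rule [16, Theorem 23.8], there are supergradients $u_i(a)$ of $\psi_i(a,\cdot)$ at $\lambda^*$ such that

$$
\nu(\lambda):=\psi_0(\lambda^*)-\psi_0(\lambda)-\sum_i\langle w_i,u_i\rangle^\top(\lambda-\lambda^*)\ge0\quad\text{on }\Lambda .
$$

The functions

$$
\phi_i(a,\lambda)=\psi_i(a,\lambda^*)+u_i(a)^\top(\lambda-\lambda^*)-\psi_i(a,\lambda)
$$

are nonnegative and $2$-Lipschitz, and they vanish at $\lambda^*$. Put $\Phi_y(\lambda)=\sum_i\langle y_i,\phi_i(\cdot,\lambda)\rangle$. Whenever $\sum_i\langle y_i,u_i\rangle=\sum_i\langle w_i,u_i\rangle$, we have

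$$
H(y,\lambda^*)-H(y,\lambda)=\nu(\lambda)+\Phi_y(\lambda)\ge0 . \tag{10}
$$

Let $L=Cd$ and $\Lambda_L=\{\lambda\in\Lambda:H(w,\lambda^*)-H(w,\lambda)\le L\}$. By (10), $\Phi_w\le L$ on $\Lambda_L$. We use chaining [8] inside this set.

*The tests.* Fix $J$ with $2^J\ge4m$, and let $\mathcal N_0=\{\lambda^*\}$. For $1\le l\le J$, let $\mathcal N_l$ be a maximal $2^{-l}$-separated subset of $\Lambda_L$. Comparing volumes gives $|\mathcal N_l|\le2^{(l+2)d}$. Each $\lambda\in\mathcal N_l$ has a parent $\lambda'\in\mathcal N_{l-1}$ within distance $2^{1-l}$. The increment $\delta_i=\phi_i(\cdot,\lambda)-\phi_i(\cdot,\lambda')$ satisfies

$$
|\delta_i|\le4\cdot2^{-l},\qquad|\delta_i|\le\phi_i(\cdot,\lambda)+\phi_i(\cdot,\lambda').
$$

With $\eta_l=2^{l/2}/80$, we use the two tests $\pm\eta_l\delta_i$, each with weight $\alpha=2^{-l-1}/|\mathcal N_l|$. They take values in $[-\frac12,\frac12]$, all weights sum to at most $1$, and $2\log(2/\alpha)\le4(l+2)d$. Apply Lemma 1 with the vectors $(u_i,r_i)\in\mathbb R^{2d}$, taking $r_i=0$ if none are given. We obtain $y$ with fewer than $4d$ fractional components.

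*The error on $\Lambda_L$.* Let $E=\max_{\Lambda_L}|\Phi_y-\Phi_w|$, so that $\Phi_y\le L+E$ on $\Lambda_L$. The two bounds on $\delta_i$ give

$$
\sum_i\langle y_i,\delta_i\rangle^2\le4\cdot2^{-l}\big(\Phi_y(\lambda)+\Phi_y(\lambda')\big)\le8\cdot2^{-l}(L+E).
$$

Dividing (9) by $\eta_l$, we see that $\Phi_y-\Phi_w$ changes between $\lambda'$ and $\lambda$ by at most

$$
2^{-l/2}\Big(\frac{L+E}{10}+320(l+2)d\Big).
$$

The function $\Phi_y-\Phi_w$ vanishes at $\lambda^*$. It is $4m$-Lipschitz, so passing from a point of $\Lambda_L$ to the nearest point of $\mathcal N_J$ changes it by at most $1$. Since $\sum_{l\ge1}2^{-l/2}<5/2$ and $\sum_{l\ge1}(l+2)2^{-l/2}<14$, summing along the chain of parents gives

$$
E\le\tfrac14(L+E)+4481\,d,\qquad\text{hence}\quad E\le8975\,d .
$$

*The rounding.* Obtain $z$ by rounding the fractional components of $y$ arbitrarily. This changes $\sum_i\langle y_i,r_i\rangle$ by at most $8dQ$, and $H(z,\cdot)-H(y,\cdot)$ is $8d$-Lipschitz.

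Let $\lambda\in\Lambda\setminus\Lambda_L$. The segment from $\lambda^*$ to $\lambda$ contains a point $\lambda''$ with $H(w,\lambda^*)-H(w,\lambda'')=L$. Applying (10) to $w$ and to $y$ gives

$$
H(z,\lambda^*)-H(z,\lambda'')\ge L-E-8d>0 .
$$

By concavity, $H(z,\lambda)<H(z,\lambda^*)$. Thus every maximizer of $H(z,\cdot)$ lies in $\Lambda_L$. $\square$

We have not tried to optimize $C$.

### 4.3 A certified gap independent of the fleet size

Say that the units are *affinely linked* if each $c_i(\cdot,\lambda)$ is the restriction to $Z_i$ of an affine function. This is automatic when $Z_i$ is affinely independent. For each price we can then choose $\mu$ so that $\ell_i=c_i(\cdot,\lambda)$ on $Z_i$ for all $i$. We call this the *interpolating cut*.

**Theorem 2 (Bounded loss)** *Assume that the units are affinely linked, and let $B=2RQ$.*

*(i) For each $x\in{\rm conv}(X^1)$ there is a feasible schedule $z$ with the following property. For any optimal scenario prices at $z$, the aggregated interpolating cut is exact at $z$, and its value at $x$ is at least $\bar v(x)-CSTB$. The total outputs of units $1,\dots,m$ under $z$ and $x$ differ by at most $8STQ$ in the $\ell_1$-norm.*

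*(ii) There are an aggregated model $\check v$ with at most $N+1$ exact cuts, and a feasible schedule $z$, such that*
$$
\Theta(\check v)\ge\Theta(\bar v)-CSTB,\qquad G(z,\check v)\le(C+6)STB .
$$

*(iii) There is a multi-cut model made of exact cuts with $\Theta(\check v)\ge\Theta(\bar v)-CTB$. This order in $TB$ cannot be improved.*

*Proof* (i) For $i\ge1$, write $x_i$ as the mean of a probability vector $w_i$ on a finite set $Y_i\subset X_i$. We also regard $w_i$ as a law on $Z_i$, through $P_i$. The interpolating cut with price $\lambda$ has value $h_j(w,\lambda)$ at $x$. Together with (2), this gives $\bar c(x,D_j)=\max_\lambda h_j(w,\lambda)$.

Apply Proposition 1 with $d=ST$, $\Lambda=[-R,R]^{ST}$ and

$$
\|\lambda\|=\frac1{2R}\sum_jp_j\|\lambda_j\|_\infty,\qquad H(w,\lambda)=\sum_jp_jh_j(w,\lambda_j).
$$

The functions $\psi_i(a,\lambda)=\sum_jp_jc_i(P_ia,\lambda_j)$ are concave and $B$-Lipschitz. Take $r_i(a)=A_ia$, padded with zeros, and complete the resulting $z$ with the balancing unit.

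Optimal scenario prices $\lambda$ at $z$ maximize $H(z,\cdot)$ on $\Lambda$. The aggregated interpolating cut has value $H(z,\lambda)=\bar v(z)$ at $z$. Its value at $x$ is $H(w,\lambda)\ge\bar v(x)-CdB$.

(ii) Fix one exact aggregated interpolating cut for each of the finitely many tuples of states, and let $\hat v$ be their maximum. By (i), $\hat v\ge\bar v-CdB$ on ${\rm conv}(X^1)$, so $\Theta(\hat v)\ge\Theta(\bar v)-CdB$.

For each of these cuts $\ell$, consider the set of points $Px$ with $x\in{\rm conv}(X^1)\cap X^2(D_0)$ and $f^{**}(x)+\ell(x)<\Theta(\hat v)$. These are convex subsets of $\mathbb R^N$. They have no common point, because cuts depend only on $Px$. By Helly's theorem, at most $N+1$ of them already have no common point. The corresponding cuts form $\check v$, with $\Theta(\check v)=\Theta(\hat v)$.

The schedule comes from the classical Shapley–Folkman argument. Let $x$ attain $\Theta(\bar v)$, and choose the $w_i$ so that $f^{**}(x)=f_0(x_0)+\sum_i\langle w_i,f_i\rangle$. Let $\lambda^*$ and $u_i$ be as in the proof of Proposition 1. Minimize

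$$
\sum_i\langle y_i,f_i+\psi_i(\cdot,\lambda^*)\rangle
$$

over the $y\in W$ that have the same $\sum_i\langle y_i,u_i\rangle$ and the same total output as $w$. There are $d+T\le2d$ equations, so a vertex solution has at most $2d$ fractional components. Round each of them to its cheapest point for this objective. The result $z$ satisfies

$$
\sum_{i\ge1}f_i(z_i)+H(z,\lambda^*)\le\sum_{i\ge1}\langle w_i,f_i\rangle+\bar v(x).
$$

By (10), $\bar v(z)=\max H(z,\cdot)\le H(z,\lambda^*)+4dB$. The output has changed by at most $4dQ$, which the balancing unit absorbs at an extra cost of at most $2dB$. Hence $f(z)+\bar v(z)\le\Theta(\bar v)+6dB$, which gives the bound on $G$.

(iii) Apply (i) to each scenario separately, with $d=T$, and take one interpolating cut for each scenario and tuple of states. This gives the inequality.

For optimality, take $m=T$ and $S=1$. Unit $i$ has a linked variable $x_i\in\{0,1\}$, produces $x_i$ in period $i$, and has constant cost $R$. All loads are $1/2$, and the band is $[-1/4,1/4]$. Thus $Q=1$ and $\Theta(\bar v)\ge2RT$.

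At any feasible schedule, every optimal price has $|\lambda_t|=R$ for all $t$. By (2), every exact cut has value at most $3RT/4$ at the point with $x_0=0$ and $x_i=1/2$, where $f^{**}=RT$. The loss is therefore at least $RT/4=TB/8$. $\square$

Theorems 1 and 2 together characterize the good sets of states.

**Corollary 2 (Dichotomy)** *Let $Z\subset\mathbb R^\tau$ be finite and in convex position. Consider instances with $Z_i=Z$ for all $i\ge1$, and models made of exact cuts.*

*If $Z$ is affinely independent, every instance admits a certified gap of $O(STRQ)$ with at most $m\tau+1$ aggregated cuts.*

*Otherwise, for every $m$ divisible by 4, there is an instance with $T=\tau+1$, $S=R=2$ and $Q$ depending only on $Z$, whose Lagrangian duality gap is at most $1/2$ and whose certified gaps are all at least $(m-1)/2$.*

*Proof* Apply Theorem 2(ii) in the first case. In the second, apply Theorem 1 to fleet B with $e_j=\pm1/2$. $\square$

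Fleet A shows how little separates the two cases. Add the start-up indicator $(a_2-a_1)^+$ to the linked variables. This changes neither the feasible schedules nor their recourse costs. The four states become $(0,0,0)$, $(1,0,0)$, $(0,1,1)$ and $(1,1,0)$, which are affinely independent. For $e_j=\pm1/2$, the best certified gap drops from at least $m/4-1/2$ to $O(1)$.

## 5 Conclusion

The term $\Delta_G$ in the guarantee of [19] cannot in general be made small, even when the Lagrangian duality gap is negligible and the convexified recourse is exact at all feasible schedules. Better heuristics, other optimal multipliers and multi-cuts do not help, and an exact master problem leads to exponentially many iterations. Under discrete linking and a finite price of imbalance, the sets of states that always admit a certified gap independent of the fleet size are exactly the affinely independent ones.

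These are worst-case results, and they do not conflict with the small gaps observed in [19], where the linked outputs are continuous. Three questions remain open: an efficient version of the rounding in Proposition 1, whose proof uses exponentially many tests; the optimal dependence on $S$ for aggregated cuts; and the corresponding characterization for mixed-integer states.

## References

1. J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245, 1976.
2. N. Bansal. On a generalization of iterated and randomized rounding. In *Proceedings of STOC*, 2019.
3. N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. In *Proceedings of STOC*, 2017.
4. D.P. Bertsekas, G.S. Lauer, N.R. Sandell, and T.A. Posbergh. Optimal short-term scheduling of large-scale power systems. *IEEE Transactions on Automatic Control*, 28(1):1–11, 1983.
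5. J.R. Birge and F.V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34(3):384–392, 1988.
6. R. Chen and J. Luedtke. On generating Lagrangian cuts for two-stage stochastic integer programs. *INFORMS Journal on Computing*, 34(4):2332–2349, 2022.
7. D. Dentcheva and W. Römisch. Duality gaps in nonconvex stochastic optimization. *Mathematical Programming*, 101(3):515–535, 2004.
8. R.M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.
9. H. Hijazi, P. Bonami, and A. Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26(1):31–44, 2014.
10. C. Lemaréchal and A. Renaud. A geometric study of duality gaps, with applications. *Mathematical Programming*, 90:399–427, 2001.
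11. A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Proceedings of IPCO*, 2017.
12. T.L. Magnanti and R.T. Wong. Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. *Operations Research*, 29(3):464–484, 1981.
13. D. McDaniel and M. Devine. A modified Benders' partitioning algorithm for mixed integer programming. *Management Science*, 24(3):312–319, 1977.
14. R.P. O'Neill, P.M. Sotkiewicz, B.F. Hobbs, M.H. Rothkopf, and W.R. Stewart. Efficient market-clearing prices in markets with nonconvexities. *European Journal of Operational Research*, 164(1):269–285, 2005.
15. R. Rahmaniani, S. Ahmed, T.G. Crainic, M. Gendreau, and W. Rei. The Benders dual decomposition method. *Operations Research*, 68(3):878–895, 2020.
16. R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
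17. R.M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1):25–38, 1969.
18. N. Stevens, A. Papavasiliou, and Y. Smeers. On some advantages of convex hull pricing for the European electricity auction. *Energy Economics*, 134, 2024.
19. W. van Ackooij and J. Malick. Decomposition algorithm for large-scale two-stage unit-commitment. *Annals of Operations Research*, 238:587–613, 2016.
20. J. Zou, S. Ahmed, and X.A. Sun. Stochastic dual dynamic integer programming. *Mathematical Programming*, 175:461–502, 2019.
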